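# Lifting small-time local controllability without new inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study morphisms of tautological control systems that create no new inputs. Let a system on a manifold $N$ of dimension at least two be small-time locally controllable from $y_0$, by short trajectories with piecewise constant controls, and let $\Phi:M\to N$ be any submersion. In the smooth category we construct a connection for which the horizontal lift of the system is small-time locally controllable from every point over $y_0$. The same holds in the real analytic category if the system depends analytically on a control in a compact subanalytic set and a bounded number of switchings suffices. It fails for general analytic systems: we give a counterexample with polynomial vector fields on $\mathbb R^3$ and a compact control set. Under the hypotheses of the positive results, second-order systems with independent inputs lift within their class, and so do affine connection systems with at least two degrees of freedom.

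## 1 Introduction

A morphism of control systems can be read in two directions. Read downwards, it replaces a system by a smaller one, as in Krener's decomposition theory [9] and the quotients of Tabuada and Pappas [14]. Small-time local controllability (STLC) always passes to a quotient by a submersion, and Beauchard and Marbach [1] use such smaller systems in their study of obstructions to STLC. Read upwards, a morphism is a lifting in the sense of Grasse [4]. Xia [15] studied liftings in Lewis's framework of tautological control systems [10], with particular attention to global constructions and real analyticity.

The controllability results of [15] enlarge the set of controls. STLC is lifted through a proper submersion with connected fibre by adjoining every vector field tangent to the fibres [15, Proposition 6]. Reachability of second-order systems is lifted by adjoining forces that span the fibre directions [15, Theorem 5]. In both cases the new states are fully actuated. We ask whether the original inputs can do the work.

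Let $\mathfrak H$ be a system on $N$ that is STLC from $y_0$, and let $\Phi:M\to N$ be a submersion. Call a lift *strict* if it contains nothing but the lifts of the vector fields of $\mathfrak H$. Our questions are these.

(i) Is there a strict lift that is STLC from every point of $\Phi^{-1}(y_0)$?

(ii) Can it be chosen real analytic, or mechanical, when $\mathfrak H$ is?

Here STLC refers to trajectories with piecewise constant controls whose duration and length are both small. For ordinary systems with compact control set this is the usual notion; see Section 2.

Theorem 1 answers (i) affirmatively for every smooth system with $\dim N\ge2$. No bracket condition is imposed, the submersion need not be proper, and the fibre may have any dimension and topology. The theorem also gives analytic lifts of analytic systems that are *tame*. This means that STLC holds with boundedly many switchings within an analytic family over a compact subanalytic control set. Theorem 2 shows that the smooth and analytic answers differ in general: there is an analytic STLC system with no strict analytic STLC lift to any manifold of larger dimension. Theorem 3 gives the mechanical versions of Theorem 1. We do not decide the analytic case in which the control set is subanalytic but unboundedly many switchings are needed.

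The problem differs from two classical ones. First, the lifting of Rothschild and Stein [12] preserves the Lie algebra rank condition. That suffices for symmetric systems, but with drift the lift may contain a coordinate that can only increase. Second, Nomizu [11] constructed connections with prescribed holonomy group. Our smooth construction is in that spirit, but we may use only arbitrarily small admissible loops, and these cannot be reversed. The connections we need can be nowhere dense (Example 1), so approximation does not reduce the analytic case to the smooth one. We use instead a dimension count in the spirit of Siegel's lemma, together with normal loops as in Grasse [3].

Section 2 fixes the definitions and the results we quote. Section 3 proves the lifting theorem and gives the counterexample. Section 4 treats second-order systems.

## 2 Preliminaries

Let $\nu\in\{\infty,\omega\}$. Manifolds are Hausdorff, second countable, of pure dimension and of class $C^\nu$. We put $n=\dim N$ and write $e^{tY}$ for the flow of $Y$.

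**Definition 1** [10]. A *$C^\nu$-tautological control system* is a pair $\mathfrak H=(N,\mathscr G)$, where $\mathscr G$ assigns to each open $\mathcal V\subseteq N$ a set of $C^\nu$ vector fields on $\mathcal V$, called *local sections*, and is closed under restriction. A *trajectory-preserving morphism* from $\mathfrak G=(M,\mathscr F)$ to $\mathfrak H$ is given by a $C^\nu$ map $\Phi:M\to N$ and continuous linear maps
$$\Phi^\#:\Gamma^\nu(T\mathcal V)\to\Gamma^\nu\big(T(\Phi^{-1}\mathcal V)\big),$$
compatible with restriction, that send each $Y\in\mathscr G(\mathcal V)$ to a member of $\mathscr F(\Phi^{-1}\mathcal V)$ which is $\Phi$-related to $Y$.

**Definition 2.** In this situation $\mathfrak G$ is a *strict lift* of $\mathfrak H$ if each of its local sections is a restriction of $\Phi^\#Y$ for some local section $Y$ of $\mathfrak H$.

By linearity, a strict lift of $\dot y=g_0+\sum u^ig_i$, $u\in U$, has the form $\dot x=\tilde g_0+\sum u^i\tilde g_i$ with the same $U$.

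A *path* is a concatenation of finitely many forward integral arcs of local sections. Its *size* is its duration plus its length in an auxiliary Riemannian metric. A *loop* is a path from $y_0$ to $y_0$. The *rank* of a path is the rank of the derivative of its endpoint with respect to the durations of its arcs. One gets the same rank by fixing the endpoint and differentiating the initial point. A path is *normal* if its rank is $n$. Concatenation does not lower the rank.

**Definition 3.** $\mathfrak H$ is *STLC from $y_0$* if, for every $\delta>0$, the endpoints of the paths from $y_0$ of size less than $\delta$ form a neighbourhood of $y_0$.

If the local sections are uniformly bounded near $y_0$, size can be replaced by duration. For ordinary $C^1$ systems with compact control set, allowing measurable controls gives the same notion [3].

**Definition 4.** A $C^\omega$ system is *tame at $y_0$* if it has local sections $Y_u$, $u\in U$, on a common neighbourhood $\mathcal V$ of $y_0$, such that:

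(a) $U$ is a compact subanalytic subset of a Euclidean space, and $(y,u)\mapsto Y_u(y)$ is analytic near $\mathcal V\times U$;

(b) for some fixed $\kappa$, Definition 3 is satisfied by paths made of at most $\kappa$ arcs of the $Y_u$.

Finite sets, cubes and balls are subanalytic. Condition (b) holds, for example, for symmetric bracket-generating systems, and for systems with controllable linearisation at an equilibrium whose control is interior to $U$. The classical control variations also use boundedly many switchings, but Kawski [8] showed that such variations do not always suffice; see also [7].

We use three results of real analytic geometry.

- **(A)** A real analytic manifold embeds as a closed analytic submanifold of a Euclidean space [5].
- **(B)** A coherent analytic sheaf on such a manifold has vanishing first cohomology [2, 5].
- **(C)** If $p$ is in the closure of a subanalytic set $S$, there is an analytic arc $c$ with $c(0)=p$ and $c(\epsilon)\in S$ for small $\epsilon>0$ [6].

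We also use a consequence of Brouwer's theorem. If a continuous map on a closed ball centred at $0$ is uniformly close enough to a given surjective linear map, its image is a neighbourhood of $0$.

Part (b) of the next lemma is a version of the normal self-reachability theorem of [3].

**Lemma 1.** *Let $\mathfrak H$ be STLC from $y_0$.*

*(a) If all local sections are tangent, near $y_0$, to a submanifold $S\ni y_0$, then $\dim S=n$.*

*(b) There are normal loops of arbitrarily small size.*

*Proof.* In (a), short paths from $y_0$ stay in $S$.

For (b), let $r$ be the largest rank attained by arbitrarily small loops, the trivial loop having rank $0$. Choose $\delta$ so that all loops of size less than $3\delta$ have rank at most $r$. Take a loop of rank $r$ and size less than $\delta$. Vary $r$ suitable durations while keeping the endpoint at $y_0$. The initial points form an $r$-dimensional submanifold $S\ni y_0$.

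Suppose a local section $Y$ is not tangent to $S$ at a point $y\in S$ close to $y_0$. For small $t>0$, prepending the arc from $e^{-tY}(y)$ to $y$ gives a path of rank at least $r+1$. By STLC, its initial point is reached from $y_0$ with size less than $\delta$. The resulting loop contradicts the choice of $\delta$. Thus (a) applies and $r=n$. ∎

## 3 Strict lifts of tautological control systems

### 3.1 Existence of strict lifts

**Proposition 1.** *Let $F$ be a closed $C^\nu$ submanifold of $M$, let $e$ be a $C^\nu$ section, defined near $F$, of a $C^\nu$ affine bundle over $M$, and let $K\ge1$. There is a global $C^\nu$ section which equals $e$ near $F$ if $\nu=\infty$, and whose difference from $e$ vanishes to order $K$ along $F$ if $\nu=\omega$.*

*Proof.* For $\nu=\infty$ use a partition of unity. For $\nu=\omega$, cover $M$ by the domain of $e$ and by open sets disjoint from $F$ that carry local sections. The differences of these sections form a cocycle in the coherent sheaf $\mathcal I_F^K\mathcal E$. Here $\mathcal I_F$ is the ideal sheaf of $F$ and $\mathcal E$ is the sheaf of sections of the model vector bundle. By (B) the cocycle is a coboundary, and the corrected sections glue. ∎

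Let $\Phi:M\to N$ be a $C^\nu$ submersion and $F=\Phi^{-1}(y_0)$. A *connection* is a section of the affine bundle of linear right inverses of $T\Phi$. Horizontal lifting of vector fields is linear, continuous and compatible with restriction. So each connection defines a strict lift of every system on $N$, its *horizontal lift*. In particular, the vector bundle hypothesis in [15, Theorem 2] is not needed.

Embed $M$ in a Euclidean space, using (A) if $\nu=\omega$. Projecting the coordinate vectors to $TF$ gives $C^\nu$ vector fields $V_1,\dots,V_k$ that span $TF$. Write $V(z)c=\sum c^lV_l(z)$. Nearest-point projection is a $C^\nu$ retraction $\pi$ onto $F$, and $(\Phi,\pi)$ is a local diffeomorphism into $N\times F$ near $F$.

Take coordinates $y$ centred at $y_0$. An $\mathbb R^k$-valued one-form $\theta$ near $y_0$ defines a connection near $F$ by $\dot z=V(z)\theta(\dot y)$. For each $K$, Proposition 1 gives a global connection whose horizontal curves satisfy, near any given point of $F$,
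$$\dot z=V(z)\theta(\dot y)+O(|y|^K|\dot y|).\tag{1}$$
The remainder is absent if $\nu=\infty$.

### 3.2 Controllability preserving morphisms

Let $\mathfrak H$ be STLC from $y_0$. We work in a coordinate ball centred at $y_0$. If $\nu=\omega$, we assume that $\mathfrak H$ is tame and keep only the sections $Y_u$, all defined on this ball.

Fix $d$ with $2\le d\le n$. A bar denotes the first $d$ components of a point or vector field. We assume that $\bar y$ does not vanish identically along any nonconstant loop. This is automatic for $d=n$, the only case needed before Section 4. **The letter $f$ always denotes a function of $\bar y$ alone.**

Given local sections $Y,Y'$ and a one-form $\eta$, put $a=\eta(Y)$, $a'=\eta(Y')$ and
$$B_0=Y',\qquad \mathcal D_0f=a'f,\qquad B_{j+1}=[Y,B_j],\qquad \mathcal D_{j+1}f=Y(\mathcal D_jf)-B_j(af).$$

**Definition 5.** A pair $(\eta_1,\eta_2)$ of $C^\nu$ one-forms on the ball is *regular* if every neighbourhood of $y_0$ contains a nonempty open set $\mathcal O$, carrying local sections $Y,Y'$, on which the following holds. The vector $\bar Y$ is nowhere zero, and for each $\eta\in\{\eta_1,\eta_2\}$ some $\mathcal D_e$ has the form $f\mapsto Zf+cf$ with $\bar Z$ nowhere zero.

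The next lemma provides a substitute for the curvature of $f\eta$ that involves only admissible directions.

**Lemma 2.** *For $Y,Y',\eta,\mathcal O$ as in Definition 5, there are linear differential operators $\mathcal P$, $\mathcal P'$ and $\Omega=\sum_\mu c_\mu(y)\partial_{\bar y}^\mu$ such that*
$$\mathcal P(Yg+af)+\mathcal P'(Y'g+a'f)=\Omega f\tag{2}$$
*for all smooth functions $f(\bar y)$ and $g(y)$. If $\nu=\infty$, they are defined on a nonempty open subset of $\mathcal O$ where the principal part of $\Omega$ is nowhere zero. If $\nu=\omega$, they have analytic coefficients near $y_0$, and $\Omega\ne0$.*

*Proof.* Put $R=Yg+af$ and $S_j=B_jg+\mathcal D_jf$. Then $S_0=Y'g+a'f$ and $S_{j+1}=YS_j-B_jR$. So each $S_j$ has the form of the left side of (2). By induction, $\mathcal D_{e+j}$ has order $j+1$ and principal symbol $\bar Y^j\bar Z$.

There is a relation $\sum_{j=0}^lc_jB_{e+j}=0$ with $l\le n$ and $c_l\neq0$. In the analytic case this is linear dependence over the fraction field of the germs at $y_0$. In the smooth case, take the least $l$ for which $B_e,\dots,B_{e+l}$ are dependent at every point of $\mathcal O$. Restrict to the open set where the first $l$ of them are independent, and take $c_l=1$.

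Then $\sum c_jS_{e+j}=\Omega f$ with $\Omega=\sum c_j\mathcal D_{e+j}$, whose principal symbol is $c_l\bar Y^l\bar Z$. In the analytic case, the form of $\mathcal D_e$ and the conditions $\bar Y\not\equiv0$, $\bar Z\not\equiv0$ hold near $y_0$ by analytic continuation. ∎

We shall cancel integrals by concatenating loops, as follows.

**Lemma 3.** *Let $\mathcal H_1,\mathcal H_2$ be spaces of smooth functions on a connected open set $S$, each of dimension at least $2k+3$. There are $G_i\in\mathcal H_i^k$ and smooth maps $s^{(1)},\dots,s^{(2k+2)}$ from the closed unit ball of $\mathbb R^k\times\mathbb R^k$ to $S$ such that*
$$\sum_lG_i\big(s^{(l)}(\sigma_1,\sigma_2)\big)=\sigma_i,\qquad i=1,2.$$

*Proof.* Choose $\tilde G_i\in\mathcal H_i^{k+1}$ so that the components of $\tilde G=(\tilde G_1,\tilde G_2)$ and the constant $1$ are linearly independent. The images of the derivatives of $\tilde G$ then span $\mathbb R^{2k+2}$. Hence $\sum_l\tilde G(s^{(l)})$ is a submersion at some point of $S^{2k+2}$. Let $(c_1,c_2)$ be its value there.

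Compose $\tilde G_i$ with a linear surjection $\mathbb R^{k+1}\to\mathbb R^k$ that annihilates $c_i$, and call the result $G_i$. The new sum vanishes and is a submersion at that point. Take a local right inverse and multiply the $G_i$ by a large constant. ∎

**Proposition 2.** *Let $(\eta_1,\eta_2)$ be regular and $k\ge1$. There exist*

- *$\mathbb R^k$-valued functions $f_1,f_2$, smooth if $\nu=\infty$ and polynomial if $\nu=\omega$;*
- *a sequence of families of loops $\gamma^j_\sigma$, whose switching times depend continuously on $\sigma=(\sigma_1,\sigma_2)$ in the closed unit ball of $\mathbb R^k\times\mathbb R^k$;*
- *positive numbers $\rho_1,\rho_2,A_1,A_2$ depending on $j$,*

*with the following properties. Put $\theta_i=f_i\eta_i$. As $j\to\infty$, uniformly in $\sigma$, the size of $\gamma^j_\sigma$ tends to zero and*
$$\int_{\gamma_\sigma^j}\theta_i=\rho_i(\sigma_i+o(1)),\qquad \int_{\gamma_\sigma^j}|\theta_i(\dot y)|\,dt\le A_i,\tag{3}$$
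$$A_1^2+A_2=o(\rho_1),\qquad A_1A_2=o(\rho_2).\tag{4}$$
*If $\nu=\omega$, then also, for some fixed $K$,*
$$\int_{\gamma_\sigma^j}|y|^K(1+|\dot y|)\,dt=o(\rho_2).\tag{5}$$

Note that (3) gives $\rho_i=O(A_i)$. So (4) implies $A_1\to0$ and $\rho_2=o(\rho_1)$.

*Proof for $\nu=\infty$.* Take a small normal loop. By the implicit function theorem, for $y$ near $y_0$ there are short paths $\gamma_y^+$ from $y_0$ to $y$ and $\gamma_y^-$ from $y$ to $y_0$, depending smoothly on $y$. Within this neighbourhood choose a small ball on which Lemma 2 holds for both forms.

For $y$ in this ball and small $s_1,s_2>0$, put $s=(y,s_1,s_2)$. Define a loop $\gamma_s$ by following $\gamma_y^+$, then $Y$ for time $s_1$, then $Y'$ for time $s_2$, and then the appropriate path $\gamma^-$. For $\eta\in\{\eta_1,\eta_2\}$ put
$$H_f(s)=\int_{\gamma_s}f\eta,\qquad g(y)=\int_{\gamma_y^-}f\eta.$$
At $s_1=s_2=0$ we have
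$$\partial_{s_1}H_f=Yg+af,\qquad \partial_{s_2}H_f=Y'g+a'f.\tag{6}$$
So $H_f=0$ implies $\Omega f=0$, by (2). The operator $\Omega$ has infinite rank on $C_c^\infty(\mathbb R^d\setminus\{0\})$, as one sees from functions with disjoint supports. The corresponding functions $H_f$ therefore form an infinite-dimensional space.

Apply Lemma 3 and concatenate the loops $\gamma_{s^{(l)}(\sigma)}$. Repeating this at smaller and smaller scales, we obtain loops $\gamma_\sigma^j$ of size less than $1/j$, functions $f_{ij}\in C_c^\infty(\mathbb R^d\setminus\{0\})^k$ and constants $C_j\ge1$ with
$$\int_{\gamma^j_\sigma}f_{ij}\eta_i=\sigma_i,\qquad \int_{\gamma^j_\sigma}|f_{ij}\eta_i(\dot y)|\,dt\le C_j.$$
We take the loops of stage $j$ so small that all earlier $f_{il}$ vanish on them.

Choose $c_j\in(0,1)$ decreasing so fast that $C_j^2c_j\to0$, that $\sum_{l>j}c_l\sup|f_{il}|=o(c_j^2)$, and that
$$f_1=\sum_jc_jf_{1j},\qquad f_2=\sum_jc_j^2f_{2j}$$
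converge in $C^\infty$. Then (3) and (4) hold for large $j$, with $\rho_1=c_j$, $\rho_2=c_j^2$ and $A_i=2C_j\rho_i$.

*Proof for $\nu=\omega$.* Now one polynomial must serve all scales.

**Step 1: an analytic arc of normal loops.** Paths of the $Y_u$ through $y_0$ exist for a fixed total time $\delta_0$ in either direction. Take a normal loop of duration less than $\delta_0$, and fix its vector fields. The initial point of the corresponding path ending at $y_0$ is an analytic function of the durations on $\{t_i>0,\ \sum t_i<\delta_0\}$. It has rank $n$ somewhere, hence at points arbitrarily near $t=0$. By tameness, these initial points are reached from $y_0$ by short paths with at most $\kappa$ arcs.

So there are arbitrarily small normal loops with a fixed number of arcs. Their durations and controls $(t,u)$, with $\sum t_i$ small, form a bounded subanalytic set whose closure meets $\{t=0\}$. By (C) there is an analytic arc $(t(\epsilon),u(\epsilon))$, with $t(0)=0$, that defines normal loops $\gamma_\epsilon$ for small $\epsilon>0$.

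Put $\lambda=|\bar y|^2$. Parametrise each arc of $\gamma_\epsilon$ by the elapsed fraction of its duration. Along each arc, $\lambda$ is analytic in $\epsilon$ and this fraction, and vanishes at $\epsilon=0$. These functions are not all zero. Let $\epsilon^\beta$, $\beta\ge1$, be the highest power dividing them all. A suitable fixed fraction of a suitable arc then gives a point $y_\epsilon$, analytic in $\epsilon$, such that
$$\lambda=O(\epsilon^\beta)\ \text{ on }\gamma_\epsilon,\qquad \lambda(y_\epsilon)\asymp\epsilon^\beta.\tag{7}$$

**Step 2: moving the point $y_\epsilon$.** The loop $\gamma_\epsilon$ followed by its initial part is a normal path from $y_0$ to $y_\epsilon$. Its remaining part followed by $\gamma_\epsilon$ is a normal path from $y_\epsilon$ to $y_0$.

For either path, displace the end $y_\epsilon$ by $x$ and change $n$ of the durations by $\tau\in\mathbb R^n$. Let $\Psi(\epsilon,\tau,x)$ be the resulting endpoint error. It is analytic, and $\Psi(\epsilon,0,0)=0$. For a suitable choice of the $n$ durations, $J(\epsilon)=\partial_\tau\Psi(\epsilon,0,0)$ is invertible for small $\epsilon\ne0$. Choose $h$ so that $\epsilon^hJ^{-1}$ is analytic for both paths. For an integer $\alpha>2h$, Taylor expansion gives
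$$\epsilon^{h-\alpha}J^{-1}\Psi(\epsilon,\epsilon^{\alpha-h}\tau,\epsilon^\alpha\xi)=\tau+\epsilon^hJ^{-1}\partial_x\Psi(\epsilon,0,0)\xi+\epsilon^{\alpha-2h}\Psi_1(\epsilon,\tau,\xi)$$
with $\Psi_1$ analytic. The implicit function theorem gives a zero $\tau(\epsilon,\xi)$, analytic near $(0,0)$.

We obtain paths $\gamma^+_{\epsilon,\xi}$ from $y_0$ to $y_\epsilon+\epsilon^\alpha\xi$, and paths $\gamma^-_{\epsilon,\xi}$ back. Take $\alpha-h$ larger than $\beta$ and than the orders of all $t_i(\epsilon)$. Then the durations remain positive, and (7) persists for these paths and for the points $y_\epsilon+\epsilon^\alpha\xi$.

Fix $Y,Y'$ as in Definition 5. For $s=(\xi,s_1,s_2)$, let $\gamma_{\epsilon,s}$ follow $\gamma^+_{\epsilon,\xi}$, then $Y$ for time $\epsilon^\alpha s_1$, then $Y'$ for time $\epsilon^\alpha s_2$, and then the appropriate $\gamma^-_{\epsilon,\xi'}$. Here $\xi'$ is analytic in $(\epsilon,s)$. Let $S$ be the part of a small ball about $0$ where $s_1,s_2>0$. For $s\in S$ and small $\epsilon>0$, the curve $\gamma_{\epsilon,s}$ is a loop of size $O(\epsilon)$. For polynomial $f$, the function
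$$H_f(\epsilon,s)=\int_{\gamma_{\epsilon,s}}f\eta$$
extends analytically to a fixed neighbourhood of $(0,0)$. By (7), $\epsilon^{\beta L}$ divides $H_{\lambda^Lp}$ for every polynomial $p(\bar y)$.

**Step 3: a dimension count.** Let $m$ bound the orders of all operators in (2), for both forms. For an integer $D$ put $\Delta=\alpha(D+m+1)$. We claim that there is $c_0>0$ such that, for all large $D$ and all $L\ge m$,
$$\operatorname{rank}\big(p\mapsto H_{\lambda^Lp}\bmod\epsilon^{\beta L+\Delta}\big)\ge c_0D^d.\tag{8}$$

Let $r$ be the order of $\Omega$, and write $\Omega(\lambda^Lp)=\lambda^{L-r}\Omega_Lp$. The operator $\Omega_L$ has analytic coefficients. Its principal part is $\lambda^r$ times that of $\Omega$, so it does not depend on $L$.

Suppose $p$ is in the kernel of the map in (8). Formula (6) now holds with a factor $\epsilon^\alpha$ on the right, and each $y$-derivative is $\epsilon^{-\alpha}$ times a $\xi$-derivative. So (2) gives
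$$\Omega(\lambda^Lp)(y_\epsilon+\epsilon^\alpha\xi)=O(\epsilon^{\beta L+\alpha D}).$$
By (7), the analytic function $(\Omega_Lp)(y_\epsilon+\epsilon^\alpha\xi)$ is divisible by $\epsilon^{\alpha D}$. Differentiate in $\xi$ and let $\epsilon\to0$. All derivatives of $\Omega_Lp$ of order less than $D$ vanish at $y_0$. That is, $\Omega_Lp\in\mathfrak m^D$, where $\mathfrak m$ is the maximal ideal of germs at $y_0$.

It therefore suffices to bound the rank of $p\mapsto\Omega_Lp\bmod\mathfrak m^D$. Let $c\,\partial^\mu$, with $|\mu|=r$ and $c\not\equiv0$, be a term of the principal part. Then
$$\mu!\,c\,p=\sum_{\mu'\le\mu}\binom{\mu}{\mu'}(-\bar y)^{\mu-\mu'}\,\Omega_L(\bar y^{\mu'}p).$$
The sum has at most $2^r$ terms. So the rank in question is at least $2^{-r}$ times the rank of $p\mapsto cp\bmod\mathfrak m^D$. The latter map is injective on polynomials of degree less than $D-\operatorname{ord}c$. This proves (8).

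**Step 4: choice of the polynomials.** For $0\le b<\Delta$, consider those $H_{\lambda^Lp}$ that are divisible by $\epsilon^{\beta L+b}$. Their coefficients of $\epsilon^{\beta L+b}$ form a space of analytic functions of $s$, on which restriction to $S$ is injective. The dimensions of these $\Delta$ spaces add up to the rank in (8).

Since $d\ge2$ and $\Delta$ is linear in $D$, we can fix $D$ with $c_0D^d\ge(2k+3)\Delta$ for both forms. For every $L\ge m$, one of the spaces then has dimension at least $2k+3$.

For the form $\eta_i$ take $L=i\Delta$, and let $b_i<\Delta$ index such a space. Lemma 3 gives $\mathbb R^k$-valued polynomials $f_i=\lambda^{i\Delta}p_i$ such that, along the concatenation of the loops $\gamma_{\epsilon,s^{(l)}(\sigma)}$,
$$\int\theta_i=\epsilon^{i\beta\Delta+b_i}(\sigma_i+O(\epsilon)),\qquad \int|\theta_i(\dot y)|\,dt\le C\epsilon^{i\beta\Delta}.$$
Take $\rho_i=\epsilon^{i\beta\Delta+b_i}$, $A_i=C\epsilon^{i\beta\Delta}$ and $K=3\beta\Delta$. As $b_i<\beta\Delta$, conditions (3)–(5) hold along any sequence $\epsilon\to0^+$. ∎

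**Theorem 1.** *Let $\mathfrak H$ be a $C^\nu$-tautological control system on $N$, with $\dim N\ge2$, and let $\Phi:M\to N$ be a $C^\nu$ submersion. Suppose that either*

*(a) $\nu=\infty$ and $\mathfrak H$ is STLC from $y_0$, or*

*(b) $\nu=\omega$ and $\mathfrak H$ is tame at $y_0$.*

*Then $\Phi$ has a global $C^\nu$ connection for which the horizontal lift of $\mathfrak H$ is STLC from every point of $\Phi^{-1}(y_0)$.*

*Proof.* By Lemma 1(a), some local section $Y$ is nonzero at $y_0$. Choose coordinates with $dy^1(Y)(y_0)\ne0$, and take $d=n$ and $\eta_1=\eta_2=dy^1$. Lemma 1(a), applied to the integral curve of $Y$, gives points arbitrarily near $y_0$ where some local section $Y'$ is independent of $Y$. There $\mathcal D_1$ has first-order part $a'Y-aY'\neq0$. So the pair is regular.

Apply Proposition 2, with $k$ as in Section 3.1, and take the connection (1) with $\theta=\theta_1$. Fix $z_0\in F$ and a chart of $F$ centred at $z_0$. For large $j$, the lift of $\gamma_\sigma^j$ from $z_0$ satisfies $|z(t)|=O(A_1)$, so it exists throughout the loop. By (3)–(5), its endpoint is
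$$V(0)\int_{\gamma_\sigma^j}\theta_1+O(A_1^2)+o(\rho_2)=\rho_1\big(V(0)\sigma_1+o(1)\big).$$
The map $V(0)$ is onto. By Brouwer's theorem, for each large $j$ these endpoints cover a neighbourhood $\mathcal N_j$ of $z_0$ in $F$.

Fix such a $j$. If $(y,z)$ is close enough to $(y_0,z_0)$, join $y_0$ to $y$ by a very small path, and lift it backwards from $(y,z)$. By (1), the lift starts in $\mathcal N_j$. So $(y,z)$ is reachable from $z_0$. Near $z_0$, lifting multiplies sizes by at most a constant, so the total size can be made arbitrarily small. ∎

*Remark.* Submersions are open, so STLC of a strict lift implies STLC of $\mathfrak H$. The hypothesis in (a) is therefore necessary. The restriction $\dim N\ge2$ cannot be removed: a strict lift of $\{\pm\partial_y\}$ on $\mathbb R$ has the form $\{\pm X\}$, and its paths stay on one integral curve.

*Remark.* For an ordinary tame system with $n\ge2$, the proof says the following in suitable coordinates. For every $k$ there is a polynomial $f:\mathbb R^n\to\mathbb R^k$ such that
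$$\dot y=Y(y,u),\qquad \dot z=f(y)\,Y^1(y,u)$$
is STLC from every point $(y_0,z)$.

*Example 1.* Lift the double integrator $\dot y^1=y^2$, $\dot y^2=u$, $|u|\le1$, by a scalar equation $\dot z=\theta(\dot y)$. Write $\theta=d\varphi+y^2c(y)\,dy^1$. Then
$$\frac d{dt}(z-\varphi)=(y^2)^2c(y).$$
If $d\theta(0)\ne0$, then $c(0)\ne0$, and the lift is not STLC. So an open dense set of forms $\theta$ fails. The form $(y^2)^2dy^1$ succeeds, by Sussmann's condition [13].

### 3.3 An analytic system with no locally controllable strict lift

**Theorem 2.** *There is a compact set $U$ of polynomial vector fields of degree at most two on $\mathbb R^3$ such that the system generated by $U$ has the following properties.*

*(a) It is STLC from $0$, by paths with three arcs.*

*(b) If $\Phi:M\to\mathbb R^3$ is analytic and $\dim M>3$, then no strict $C^\omega$ lift through $\Phi$ is STLC from any point of $\Phi^{-1}(0)$, even with measurable controls.*

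The system will force every small loop to follow one of a sequence of triangles. The triangles are chosen so that no nonzero analytic function is very small on their parameters.

*Proof.* **Step 1: the system.** In this proof a prime denotes the first two components of a vector. For $x,v\in\mathbb R^3$ and $\kappa,\mu\in\mathbb R$, put
$$\ell_{x,v}(y)=\det(v',y'-x'),\qquad Y_{x,v,\kappa,\mu}=(1+\kappa\ell_{x,v})v+\mu\ell_{x,v}^2e_3.$$
This field equals $v$ on the line $x+\mathbb Rv$. Let $\mathfrak f$ be the span of all these fields. For each fixed $x$,
$$\mathfrak f=\operatorname{span}\{v,\ \ell_{x,v}v,\ \ell_{x,v}^2e_3:\ v\in\mathbb R^3\}.\tag{9}$$
Indeed, changing $x$ adds a constant to $\ell_{x,v}$, and $\ell_{x,v}e_3=\ell_{x,v+e_3}\,(v+e_3)-\ell_{x,v}v$.

For $\tau=(\tau_0,\dots,\tau_8)$, consider the triangle with vertices
$$p_0=p_3=0,\qquad p_1=(\tau_0,\tau_1,\tau_2),\qquad p_2=(\tau_3,\tau_0+\tau_4,-\tau_5).$$
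Put $v_i=p_i-p_{i-1}$, $\ell_i=\ell_{p_{i-1},v_i}$ and
$$Y_1^\tau=Y_{p_0,v_1,0,\tau_7},\qquad Y_2^\tau=Y_{p_1,v_2,\tau_6,\tau_8},\qquad Y_3^\tau=Y_{p_2,v_3,0,\tau_7}.$$

Choose $r_0=1$, $r_1,\dots,r_7\in(6,7)$ and $r_8\in(1,2)$, linearly independent over $\mathbb Q$. Put $\tau(\epsilon)=(\epsilon^{r_0},\dots,\epsilon^{r_8})$. Distinct monomials in $\tau(\epsilon)$ have distinct orders. So for every nonzero analytic germ $H$ at $0\in\mathbb R^9$ there is $C$ with
$$|H(\tau(\epsilon))|\ge\epsilon^C\quad\text{for small }\epsilon>0.\tag{10}$$

Take $\epsilon_1$ small and $\epsilon_{j+1}=e^{-1/\epsilon_j}$. The fields of *level $j$* are
$$\epsilon_j^{-1/2}Y_i^{\tau(\epsilon_j)}+c,\qquad i=1,2,3,\quad c\in\mathbb R^3,\quad |c|\le\epsilon_{j+1}.$$
Let $U$ consist of $0$ and the fields of all levels. Those of level $j$ have norm $O(\epsilon_j^{1/2})$, so $U$ is compact. By (10), a linear functional that vanishes on $U$ vanishes on every $Y_2^\tau$. Hence $U$ spans $\mathfrak f$.

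Following the three fields of level $j$ with $c=0$, each for time $\epsilon_j^{1/2}$, traces the triangle. The derivative of the endpoint with respect to $c$ on the last side is $\epsilon_j^{1/2}(I+o(1))$. This proves (a).

**Step 2: the defect of a lift.** Consider a strict analytic lift and a point $x_0$ over $0$. Since $U$ spans $\mathfrak f$, the field $\Phi^\#Y$ is $\Phi$-related to $Y$ for every $Y\in\mathfrak f$. In particular $\Phi$ is a submersion.

Regarding $v$ as a constant field, $v\mapsto e^{\Phi^\#v}(x_0)$ is a local section of $\Phi$. Choose analytic coordinates $(y,z)$, centred at $x_0$, in which $\Phi=y$ and this section is $\{z=0\}$. Let $\Lambda_Y(y,z)$ be the $z$-component of $\Phi^\#Y$. It is linear in $Y$. With $X_i=\Phi^\#Y_i^\tau$, define the analytic germ
$$H(\tau)=z(e^{-X_3}x_0)-z(e^{X_2}e^{X_1}x_0).$$

Suppose first that $H\equiv0$, and set $\tau_7=0$. For small $x,v,\kappa,\mu$, the time-one flow of $\Phi^\#Y_{x,v,\kappa,\mu}$ then takes $(x,0)$ to $(x+v,0)$. Taking $\kappa=\mu=0$ gives $\Lambda_v(\cdot,0)=0$. Next,
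$$Y_{x,sv,\kappa,\mu}=sv+s^2Z,\qquad Z=\kappa\ell_{x,v}v+\mu\ell_{x,v}^2e_3.$$
The $z$-component of the corresponding endpoint is $s^2\Lambda_Z(x,0)+O(s^3)$, so $\Lambda_Z(x,0)=0$. By (9), all lifted fields are tangent to $\{z=0\}$, and the lift is not STLC.

From now on let $H\not\equiv0$, and suppose that the lift is STLC from $x_0$.

**Step 3: small closed trajectories.** Fix $u\in U$ with $u(0)'\neq0$. Reaching $e^{-t\Phi^\#u}(x_0)$ and then following $\Phi^\#u$, we obtain a sequence of closed trajectories at $x_0$ with durations $T\to0$ and $y'\not\equiv0$.

For each of them let $J$ be the least index with $\max|y'|>\epsilon_J/4$. Then $J\to\infty$. Put $\epsilon=\epsilon_J$, and let $p_i,v_i,\ell_i,X_i,H$ refer to $\tau(\epsilon)$. Call a quantity *negligible* if it is $O(\epsilon^A)$ along the sequence for every $A$.

Let $W(y)=y^3-w\cdot y'$ be the linear function that vanishes at $p_1$ and $p_2$. Then $w=O(\epsilon^5)$. There are three cases for $\dot W$.

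- *The control has level $j<J$.* Then $|y'|\le\epsilon_j/4$, and the third component of each $Y_i^{\tau(\epsilon_j)}$ is at least $\epsilon_j^7$. For $i=1,3$ this is immediate. For $i=2$, the corresponding $\ell$ is at least $\epsilon_j^2/2$, so the component is at least $\epsilon_j^{r_8+4}/4-O(\epsilon_j^6)$. As $\epsilon_1$ is small, $\dot W\ge\epsilon_j^{13/2}-\epsilon_{j+1}-O(\epsilon^5)\ge\epsilon$.
- *The control has level $J$ and index $i$.* Then $\dot W\ge\epsilon^7\ell_i^2-2\epsilon_{J+1}$.
- *The control has higher level or is zero.* Then $\dot W=O(\epsilon_{J+1}^{1/2})$.

The negative part of $\dot W$ is thus negligible, and $\int_0^T\dot W\,dt=0$. So $\sup|W|$ and the time spent at levels below $J$ are negligible.

Let $b_i(t)=\epsilon^{-1/2}$ when the control has level $J$ and index $i$, and $b_i(t)=0$ otherwise. Then $\int b_i\ell_i^2\,dt$ is negligible as well. Let $L_i=p_{i-1}+\mathbb Rv_i$. Since $\operatorname{dist}(y,L_i)\le C(|W|+|\ell_i|/\epsilon)$, the Cauchy–Schwarz inequality shows that
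$$\int_0^Tb_i\operatorname{dist}(y,L_i)\,dt\quad\text{is negligible}.\tag{11}$$
Up to errors with negligible $L^1$ norm, we therefore have
$$\dot x=\sum b_iX_i(x),\qquad \dot y=\sum b_iv_i.\tag{12}$$

Put $s_i=\int_0^Tb_i\,dt$. The trajectory is closed, so $s_1-s_2$ and $s_3-s_2$ are negligible. Also $\max|y'|>\epsilon/4$ and $|v_i|\le2\epsilon$. Hence $s_2\ge1/25$ eventually.

**Step 4: the defect cannot be cancelled.** Introduce coordinates by $y'=\alpha p_1'+\beta p_2'$, and put
$$z_1(\alpha)=z(e^{\alpha X_1}x_0),\qquad z_3(\beta)=z(e^{-\beta X_3}x_0),\qquad z_2(\beta)=z(e^{\beta X_2}e^{X_1}x_0)+\beta H.$$
The $X_i$ and their derivatives are $O(\epsilon)$. So these curves are defined, with bounded derivatives, for arguments of modulus at most $r/\epsilon$, where $r>0$ is fixed. They satisfy $z_1(0)=z_3(0)=0$, $z_2(0)=z_1(1)$ and $z_2(1)=z_3(1)$. Therefore
$$\chi(y)=z_1(\alpha)+z_3(\beta)+\alpha\,\frac{z_2(\beta)-z_1(1-\beta)-z_3(\beta)}{1-\beta}$$
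is smooth and equals $z_i$ on $L_i$. Its $C^2$ norm on a fixed ball is $O(\epsilon^{-3})$.

Put $\psi=z-\chi(y)$. At a point $(y,\chi(y))$ with $y\in L_i$, the derivative $X_i\psi$ is zero for $i=1,3$. For $i=2$ it equals $-H+O(\epsilon|\beta||H|)$, where $\epsilon|\beta|=O(|y|)$. Along our trajectories $|y|\to0$, and comparison with the nearest point of $L_i$ gives
$$X_i\psi=-\delta_{i2}\big(H+o(|H|)\big)+O(\epsilon|\psi|)+O\big(\epsilon^{-3}\operatorname{dist}(y,L_i)\big).$$
Integrating, and using (11) and (12), we get
$$\psi(t)=-\big(H+o(|H|)\big)\int_0^tb_2+O(\epsilon^{1/2}\sup|\psi|)+\text{negligible}.$$
So $\sup|\psi|\le2s_2|H|+\text{negligible}$. Since $\psi(T)=0$, the same formula shows that $s_2|H|$ is negligible. This contradicts (10) and $s_2\ge1/25$. ∎

*Remark.* This system meets every requirement of Definition 4 except subanalyticity of $U$, so that requirement cannot be dropped from Theorem 1(b). By Theorem 1(a), the same system has a smooth STLC strict lift through every submersion.

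## 4 Control systems of second-order type

A *second-order type system* on $TQ$, with $\dim Q\ge1$, is a system
$$\Sigma:\quad\dot y=g_0(y)+\sum_{i=1}^mu^ig_i(y),\qquad u\in U\subseteq\mathbb R^m,$$
where $g_0$ is a second-order vector field and $g_1,\dots,g_m$ are vertical. Following [15], we assume that $g_1,\dots,g_m$ are pointwise independent. It is an *affine connection system* if $g_0$ is a geodesic spray and the $g_i$ are vertical lifts of vector fields on $Q$.

A lift must now control new positions and new velocities together. This is why Proposition 2 has two forms.

**Theorem 3.** *Let $\Sigma$ be a $C^\nu$ second-order type system with pointwise independent input fields, and let $y_0$ be the zero vector at $q_0\in Q$. Suppose that $\Sigma$ is STLC from $y_0$, and tame at $y_0$ if $\nu=\omega$. Let $\phi:P\to Q$ be a $C^\nu$ submersion.*

*Then $\Sigma$ has a strict $C^\nu$ lift through $T\phi$ that is of second-order type, has the same inputs and control set, and is STLC from every zero vector over $\phi^{-1}(q_0)$. If $\Sigma$ is an affine connection system and $\dim Q\ge2$, the lift can be chosen to be an affine connection system.*

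*Proof.* **Step 1: regular forms.** Use natural coordinates $y=(q,v)$ centred at $y_0$. By Lemma 1(a), there are two distinct fields $Y,Y'$ of the system, taken from the tame family if $\nu=\omega$. Their difference $G=Y'-Y=\sum G^l\partial_{v^l}$ is nowhere zero.

In the general case take $d=2\dim Q$ and $\eta_1=\eta_2=dq^1$. Then $a=a'=v^1$, and $\mathcal D_1$ has first-order part $-v^1G$. The pair is regular, since $Y$ and $v^1G$ are nonzero where $v^1\ne0$.

In the affine connection case take $\bar y=q$, $\eta_1=dq^1$ and $\eta_2=v^1dq^1$. A loop with $q\equiv0$ is constant, as Section 3.2 requires. For $\eta_i$ we have $a=a'=(v^1)^i$. For $f=f(q)$,
$$\mathcal D_1f=-(Ga)f,\qquad B_1f=-\sum G^l\partial_{q^l}f.$$
So $\mathcal D_2$ is of order one, with first-order part
$$\sum_l\big(aG^l-(Ga)v^l\big)\partial_{q^l}.$$
This and $\bar Y=v$ are nonzero wherever $v^1\neq0$ and $v$ is independent of $(G^l)$. Such points accumulate at $y_0$ because $\dim Q\ge2$. So this pair is also regular.

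**Step 2: the lift.** Put $F=\phi^{-1}(q_0)$. Choose $V$ and the local product structure as in Section 3.1, and let $\nabla$ be the Levi-Civita connection of the induced metric on $F$. Apply Proposition 2. Along trajectories, $\theta_i(\dot y)$ is a function $h_i(y)$ of the state, and $h_i(y_0)=0$. Near $F$, adjoin to $\Sigma$ the equation
$$\frac\nabla{dt}\big(\dot z-V(z)h_1(y)\big)=V(z)h_2(y).$$
Expanded, it reads
$$\frac\nabla{dt}\dot z=(\nabla_{\dot z}V)h_1+V\Big(h_2+g_0h_1+\sum u^ig_ih_1\Big),$$
which is of second-order type. In the affine connection case $h_1=f_1(q)v^1$ and $h_2=f_2(q)(v^1)^2$. The drift is then quadratic in the velocities, and the input fields depend only on $(q,z)$. So we obtain an affine connection system.

The second-order fields $T\phi$-related to $g_0$, and the vertical fields $T\phi$-related to $g_i$, are sections of affine bundles over $TP$. In the general case, apply Proposition 1 along $TF=(T\phi)^{-1}(y_0)$.

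In the affine connection case, apply it on $P$ along $F$. The torsion-free connections whose sprays project to $g_0$ are the sections of an affine bundle modelled on $S^2T^*P\otimes\ker T\phi$. The lifts of an input field are the sections of one modelled on $\ker T\phi$.

Either way, we get global fields $\tilde g_0,\dots,\tilde g_m$ of the required kind. If $\nu=\omega$, the equation for $z$ changes locally by $O(|y|^K(1+|u|))$. If $\nu=\infty$, it is unchanged near the points that concern us.

**Step 3: the morphism.** For a vector field $Z$ on an open subset of $TQ$, put
$$l_0(Z)=\frac1{\dim Q}\sum_j\frac{\partial(Zq^j)}{\partial v^j}.$$
This is a normalised trace of a fibre derivative, so it does not depend on the coordinates. Choose $C^\nu$ one-forms $\zeta_1,\dots,\zeta_m$ dual to $g_1,\dots,g_m$, and put $l_i(Z)=\zeta_i(Z-l_0(Z)g_0)$. Then $l_i(g_j)=\delta_{ij}$ for $0\le i,j\le m$. The differential operator
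$$(T\phi)^\#Z=\sum_{i=0}^m\big(l_i(Z)\circ T\phi\big)\,\tilde g_i$$
exhibits the new system as a strict lift.

**Step 4: controllability.** Fix $z_0\in F$ and a chart of $F$ centred there. Put $w=\dot z-V(z)h_1(y)$. Then $(y,z,w)$ are coordinates on $TP$ centred at the zero vector over $z_0$. Independence of the inputs gives $|u|=O(1+|\dot y|)$. With $\Gamma$ the Christoffel symbols of $\nabla$, the equations become
$$\dot z=w+V(z)\theta_1(\dot y),\qquad \dot w=V(z)\theta_2(\dot y)-\Gamma_z(\dot z,w)+O\big(|y|^K(1+|\dot y|)\big).$$
The remainder is absent if $\nu=\infty$.

Lift $\gamma_\sigma^j$ from $z=w=0$. While the lift stays in a fixed coordinate neighbourhood, $\int|\dot z|\,dt$ is bounded. Gronwall's inequality then gives $w=O(A_2)$, and hence $\int|\dot z|\,dt=O(A_1)$. So for large $j$ the lift exists throughout the loop. By (3)–(5), its endpoint satisfies
$$z=V(0)\int\theta_1+O(A_1^2+A_2)=\rho_1\big(V(0)\sigma_1+o(1)\big),$$
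$$w=V(0)\int\theta_2+O(A_1A_2)+o(\rho_2)=\rho_2\big(V(0)\sigma_2+o(1)\big).$$
By Brouwer's theorem, these endpoints cover a neighbourhood of the zero vector over $z_0$ in $TF$. Since $|\dot z|+|\dot w|=O(1+|\dot y|)$, the last paragraph of the proof of Theorem 1 applies unchanged. ∎

*Example 2.* The system $\ddot q=u$ on $\mathbb R^2$, with $u\in[-1,1]^2$, is tame at the origin. Let $P$ be any analytic manifold with an analytic submersion onto $\mathbb R^2$. By Theorem 3, $P$ carries an analytic affine connection system with only these two bounded inputs that projects to $\ddot q=u$ and is STLC from every rest state over the origin.
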